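\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\CT}{CT}

\begin{document}
\title{The Best Secrecy Gain of Unimodular Lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Belfiore and Sol\'e deduced from the Siegel--Weil formula that some
$n$-dimensional unimodular lattices have a secrecy gain of at least about
$\omega^n/2$, where $\omega=\pi^{1/4}/\Gamma(3/4)=1.086\ldots$\,. We ask how
much can be added to this value by choosing the lattice well. The answer is
less than $1$ and tends to $0$: in every dimension, the best secrecy gain over
all unimodular lattices, odd and even, differs from $\omega^n/2$ by less than
$0.9963^n$. We also determine this best gain exactly in twelve dimensions
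between $32$ and $72$. In dimensions $48$ and $72$, the extremal even lattices
minimize the theta series among all unimodular lattices, at every noise level.
No conjecture on the maximum of the secrecy function is assumed.
\end{abstract}

\section{Introduction}

On Wyner's wiretap channel \cite{Wyner}, Alice hides a message from an
eavesdropper, Eve, by sending a random element of a coset. When the noise is
Gaussian and the cosets are those of a lattice, Belfiore and Oggier \cite{BO}
proposed to rank lattices by their secrecy gain, which compares their theta
series with that of $\mathbb Z^n$. Belfiore and Sol\'e \cite{BS} studied this
invariant for even unimodular lattices; see also \cite{OSB}. They conjectured
that it is always attained at the symmetry point $y=1$, evaluated it there for
six extremal theta series, and obtained the asymptotic lower bound
$\omega^n/2$ for the best gain by averaging.

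Less is known about upper bounds. Lin and Oggier found the best unimodular
lattices up to dimension $23$, and observed that their gains approach the
Siegel--Weil bound \cite{LO}. In dimensions $8$ and $24$, the Gosset and Leech
lattices are optimal among all lattices \cite{CKMRV}. Upper bounds computed one
dimension at a time, under the conjecture, appear in \cite{LO2,BLY}.
Ernvall-Hyt\"onen proved the conjecture for the extremal even lattices up to
dimension $80$ \cite{EH1}, and showed that an extremal even lattice beats the
even lattices whose minimum norm is smaller by $2$ \cite{EH2}. In high
dimensions, the strongest result we know is the bound of Cohn and de
Courcy-Ireland on Gaussian energy \cite{CdCI}. It implies that the secrecy
function of a lattice of volume $1$ is at most $(1+o(1))\,\omega^n/2$ at $y=1$.
This controls the relative error only. Their numerically optimized bounds
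\cite[Table 1.1]{CdCI} exceed $\omega^n/2$ by about $2.6$ for $n=100$ and by
about $41$ for $n=200$.

The numbers in \cite{BS} suggest a finer question. The six gains computed there
range from $1.3$ to $380$, yet each is within $0.41$ of $\omega^n/2$. Does
$\omega^n/2$ give the best gain up to a bounded \emph{additive} error? We prove
that it does, and that the error tends to zero exponentially, even when odd
lattices are allowed.

The proof expresses the secrecy function through the short vectors of the
lattice and of its shadow. Reading the same coefficients from both theta series
is the idea behind the Rains--Sloane bound on the minimum norm \cite{RS}. Shi,
Dai and Sol\'e \cite{SDS} split the theta series in a related way to prove an
inequality in the opposite direction for extremal lattices. Our contour
integral is modelled on that of Duke and Jenkins \cite{DJ}.

Section~\ref{sec:not} collects the facts we need. Section~\ref{sec:gain} gives
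an upper bound in every dimension and finds the best unimodular lattices in
dimensions $32$, $36$, $38$--$44$, $46$, $47$, $48$ and $72$.
Section~\ref{sec:asym} proves the additive estimate, and
Section~\ref{sec:back} interprets it for the channel.

\section{Notations and previous results}\label{sec:not}

\subsection{Notations}

A lattice $\Lambda\subset\mathbb R^n$ is \emph{unimodular} if it equals its
dual. The \emph{norm} of $x$ is $\|x\|^2$. The lattice is \emph{even} if all its
norms are even, and \emph{odd} otherwise. An even unimodular lattice is
\emph{extremal} if its minimum norm is $2\lfloor n/24\rfloor+2$. We put
$\Theta_\Lambda=\sum_{x\in\Lambda}q^{\|x\|^2}$ and write $\Theta_\Lambda(y)$
for the value at $q=e^{-\pi y}$. The secrecy function and the secrecy gain are
\[
\Xi_\Lambda(y)=\frac{\Theta_{\mathbb Z^n}(y)}{\Theta_\Lambda(y)},\qquad
\chi_\Lambda=\sup_{y>0}\Xi_\Lambda(y).
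\]
Jacobi's formula $\Theta_\Lambda(y)=y^{-n/2}\Theta_\Lambda(1/y)$ gives
$\Xi_\Lambda(y)=\Xi_\Lambda(1/y)$. Let $\chi_n$ be the maximum of
$\chi_\Lambda$ over \emph{all} unimodular lattices of dimension $n$. With
$\vartheta_2,\vartheta_3,\vartheta_4$ the Jacobi theta functions of $q$, set
\[
\omega=\vartheta_3(e^{-\pi})=1.0864348\ldots,\qquad
\rho=2^{-1/8}\omega=0.99626\ldots
\]
Throughout, $p=q^2$, products run over $i\ge1$, and $\CT$ is the constant term
of a Laurent series. The coefficients of a power series $f$ are denoted $f_k$,
with $f_k=0$ for $k<0$.

\subsection{Theta series of a lattice and of its shadow}

The \emph{shadow} of a unimodular lattice $\Lambda$ is
\[
S=\{s\in\mathbb R^n:\ 2s\cdot x\equiv\|x\|^2 \!\!\pmod 2
\text{ for all }x\in\Lambda\}.
\]
It is a coset of $\Lambda$ with $S=-S$, and its norms lie in
$n/4+2\mathbb Z$. It contains $0$, and so equals $\Lambda$, exactly when
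$\Lambda$ is even. Define
\[
t=\frac{16\,\vartheta_3^8}{\vartheta_2^4\vartheta_4^4}
 =q^{-1}\prod(1+q^{2i-1})^{24},\qquad
v=\frac{16\,\vartheta_2(q)^8}{\vartheta_4(p)^8}=2^{12}p\prod(1+p^i)^{24}.
\]
There is a polynomial $P(z)=\sum_j a_jz^j$, of degree at most $n/8$, such that
\cite{CS,RS}
\begin{equation}\label{eq:hecke}
\Theta_\Lambda=\vartheta_3^n\,P(1/t),\qquad \Theta_S=\vartheta_2^n\,P(-1/v).
\end{equation}

\paragraph*{Some formulas}
We use the classical products
\[
\vartheta_2=2p^{1/8}\prod(1-p^i)(1+p^i)^2,\quad
\vartheta_3=\prod(1-q^{2i})(1+q^{2i-1})^2,\quad
\vartheta_4=\prod\frac{1-q^i}{1+q^i}.
\]
Let $\sigma(k)$ be the sum of the divisors of $k$ and $\sigma_o(k)$ the sum of
its odd divisors. Put
\[
M(q)=1+24\sum_{k\ge1}\sigma_o(k)q^k=1+24q+24q^2+96q^3+\cdots,
\]
so that $M(-q)=\vartheta_4^4-\vartheta_2^4$. Logarithmic differentiation gives
\begin{equation}\label{eq:dlog}
\frac{dt}{t}=-M(-q)\frac{dq}{q},\qquad \frac{dv}{v}=M(p)\frac{dp}{p}.
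\end{equation}
From $\vartheta_3^4=\vartheta_2^4+\vartheta_4^4$ and $v(p)=-2^{12}/t(-p)$ we
get
\begin{equation}\label{eq:square}
1-\frac{64}{t}=\frac{M(-q)^2}{\vartheta_3(q)^8},\qquad
1+\frac{v}{64}=\frac{M(p)^2}{\vartheta_4(p)^8}.
\end{equation}
Thus $t\ge64$ for $0<q<1$, as in \cite{EH1}. At $q=e^{-\pi}$ we have
$\vartheta_2=\vartheta_4$, so $M(-q)=0$ and $t=64$.

\subsection{The Siegel--Weil average}

Let $n\ge8$. Let $\Omega$ be the set of classes of odd unimodular lattices of
dimension $n$ or, if $8\mid n$, the set of even ones. Draw $\Lambda\in\Omega$
with probability proportional to $1/|\mathrm{Aut}(\Lambda)|$. By Siegel's
theorem \cite{Siegel}, the mean of $\Theta_\Lambda$ at $q=e^{i\pi z}$ is an
Eisenstein series
\[
1+(-iz)^{-n/2}+\sum_{\substack{c>0,\ d\ne0\\ \gcd(c,d)=1}}
\varepsilon_{c,d}\,(cz+d)^{-n/2},\qquad |\varepsilon_{c,d}|\le1 .
\]
In the even case it is $E_{n/2}$. In the odd case it is Hardy's series for sums
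of $n$ squares \cite{Hardy}. Over the same pairs $(c,d)$, we have
$c^2+d^2\ge2$ and $\sum(c^2+d^2)^{-2}=2\zeta(2)C/\zeta(4)-2<1$, where $C$ is
Catalan's constant. Taking $z=i$ gives
\begin{equation}\label{eq:mean}
\mathbb E\,\Theta_\Lambda(1)<2+4\cdot2^{-n/4}.
\end{equation}

\section{The best secrecy gain}\label{sec:gain}

\subsection{A formula for the secrecy function}

Fix $y>0$ and an integer $m$ such that $r=24m-n\ge0$. Let $T\ge64$ be the value
of $t$ at $q=e^{-\pi y}$. Define the power series
\[
\alpha(q)=\frac{T\,M(-q)}{t-T}\prod\frac{(1+q^{2i-1})^{2r}}{(1-q^{2i})^{n}},
\qquad
\beta(p)=\frac{M(p)}{1+v/T}\prod\frac{(1+p^{i})^{2r}}{(1-p^{i})^{n}} .
\]
They do not depend on the lattice, and $\alpha_0=0$, $\beta_0=1$.

\begin{proposition}\label{prop:formula}
Every unimodular lattice $\Lambda$ of dimension $n$ satisfies
\begin{equation}\label{eq:formula}
\boxed{\ \frac{T^{2m}}{\Xi_\Lambda(y)}
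=\sum_{x\in\Lambda}\alpha_{2m-\|x\|^2}
+2^r\sum_{s\in S}\beta_{n/8-2m-\|s\|^2/2}\ }
\end{equation}
\end{proposition}

\begin{IEEEproof}
By \eqref{eq:dlog}, for $j\in\mathbb Z$,
\begin{equation}\label{eq:ct}
\CT\big(t^jM(-q)\big)=\CT\big((-v)^jM(p)\big)=
\begin{cases}1,&j=0,\\0,&j\ne0.\end{cases}
\end{equation}
Expanding in powers of $T/t$ and of $-v/T$, we obtain
\[
\CT\frac{P(1/t)\,t^{2m}\,T M(-q)}{t-T}=\sum_{j<2m}a_jT^{2m-j},\qquad
\CT\frac{P(-1/v)\,v^{2m}M(p)}{1+v/T}=\sum_{j\ge2m}a_jT^{2m-j}.
\]
The right sides add up to $T^{2m}P(1/T)=T^{2m}/\Xi_\Lambda(y)$. By
\eqref{eq:hecke} and the product formulas, the left sides are
$\CT(q^{-2m}\alpha\,\Theta_\Lambda)$ and
$2^r\CT(p^{2m-n/8}\beta\,\Theta_S)$.
\end{IEEEproof}

We need the weights in \eqref{eq:formula} to be positive. The delicate case is
$\beta$. For $y=1$ it has a pole at $p=-e^{-\pi}$, so its coefficients
eventually alternate in sign.

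\begin{lemma}\label{lem:pos}
(a) For every $y>0$, we have $\alpha_k>0$ for $k\ge1$, and the series
$tM(-q)/(t-T)$ has nonnegative coefficients.

(b) For $y=1$ and $m=\lfloor n/24\rfloor+1$, we have $\beta_k>0$ for
$0\le k\le m-1$.
\end{lemma}

\begin{IEEEproof}
(a) The coefficients of $1/\vartheta_4$ are positive. Hence
$w=\vartheta_2^4/\vartheta_4^4$ has positive coefficients in all degrees
$\ge1$. By \eqref{eq:square}, the same is true of
\[
\frac1{M(-q)}=\frac{\vartheta_4^{-4}}{1-w},\qquad
\frac{64M(-q)}{t-64}=\frac{4\vartheta_2^4}{1-w},\qquad
\frac{tM(-q)}{t-64}=\frac{\vartheta_3^8}{M(-q)} .
\]
The product of the first two is $64/(t-64)$. Therefore
\[
\frac{t-64}{t-T}=\sum_{l\ge0}\Big(\frac{T-64}{t-64}\Big)^l
\]
has nonnegative coefficients and constant term $1$. Both claims follow.

(b) The case $m=1$ is trivial, so let $n\ge24$. By \eqref{eq:square},
\[
G:=M\beta=\prod(1+p^i)^{2r-8}(1-p^i)^{8-n}.
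\]
Put $X=pG'/G$. Since $n+2r-16>24(m-1)$, we have for $j\ge1$
\[
X_j=(n-8)\sigma(j)+(2r-8)\sigma_o(j)\ge(n+2r-16)\sigma_o(j)>(m-1)M_j .
\]
Comparing coefficients of $p^k$ in $p(M\beta)'=XM\beta$ gives
\[
k\beta_k=\sum_{j=1}^k\big((XM)_j-kM_j\big)\beta_{k-j}.
\]
For $k\le m-1$ we have $(XM)_j\ge X_j>kM_j$, and the claim follows by
induction.
\end{IEEEproof}

\subsection{Reduction to the symmetry point}

The next lemma replaces the conjecture of \cite{BS} for our purposes. Its proof
uses the two-point comparison familiar from Bennett's inequality
\cite{Bennett}.

\begin{lemma}\label{lem:sym}
Every unimodular lattice of dimension $n$ satisfies
\[
\chi_\Lambda\le\max\Big\{\Xi_\Lambda(1),\ \frac{\omega^n}{1+n/12}\Big\}.
\]
\end{lemma}

\begin{IEEEproof}
Put $B=\Theta_\Lambda(1)$ and $A=\min\{B,1+n/12\}>1$. By symmetry, it suffices
to show that $\Xi_\Lambda(1+h)\le\omega^n/A$ for $h>0$. The function
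\[
\phi(u)=\frac{1-e^{-hu}}{u}=\int_0^he^{-uz}\,dz
\]
is convex and decreasing.

Differentiating Jacobi's formula at $y=1$ gives
$\sum_{x}\pi\|x\|^2e^{-\pi\|x\|^2}=nB/4$. Jensen's inequality on the nonzero
vectors then gives
\[
\Theta_\Lambda(1+h)\ge1+(B-1)\exp\Big(-\frac{hnB}{4(B-1)}\Big).
\]
The right side increases with $B$, so we may replace $B$ by $A$. Since
$nA/(4(A-1))\ge n/4+3$, we get
\begin{equation}\label{eq:jensen}
\frac{\Theta_\Lambda(1+h)}{A}\ge1-\frac n4\,\phi\Big(\frac{nA}{4(A-1)}\Big)
\ge1-\frac n4\,\phi\Big(\frac n4+3\Big).
\end{equation}

Now draw $x\in\mathbb Z^n$ with probability $\omega^{-n}e^{-\pi\|x\|^2}$ and let
$Z=\pi\|x\|^2$. Then $\mathbb EZ=n/4$. The coordinates are independent, so
\[
\frac{\operatorname{Var}Z}{n}
=\frac{\pi^2}{\omega}\sum_{k\in\mathbb Z}k^4e^{-\pi k^2}-\frac1{16}
=0.7236\ldots<\frac34 .
\]
Hence $\mathbb EZ^2/\mathbb EZ<n/4+3$. Jensen's inequality for the law of $Z$
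weighted by $Z/\mathbb EZ$ yields
\[
\frac{\Theta_{\mathbb Z^n}(1+h)}{\omega^n}=1-\mathbb E\,[Z\phi(Z)]
\le1-\frac n4\,\phi\Big(\frac n4+3\Big).
\]
Comparison with \eqref{eq:jensen} ends the proof.
\end{IEEEproof}

\subsection{An upper bound in every dimension}

Take $y=1$ and $m=\lfloor n/24\rfloor+1$, so that $T=64$ and $1\le r\le24$.
Define $U_n=64^{2m}/\alpha_{2m}$. With
$H=q\prod(1-q^{2i})^{12}=\vartheta_3^{12}/t$, equation \eqref{eq:square} gives
\begin{equation}\label{eq:U}
\frac1{U_n}=\CT\frac{\vartheta_3^{\,r-4}}{(64H)^{2m-1}M(-q)} .
\end{equation}
Since $1/M(-q)=1+24q+552q^2+12768q^3+\cdots$, we find
\begin{equation}\label{eq:small}
U_n=\begin{cases}
\dfrac{32}{32-n},& n\le23,\\[3mm]
\dfrac{2^{18}}{13632+1176a+48a(a-1)+\frac43a(a-1)(a-2)},\quad a=44-n,
&24\le n\le47 .
\end{cases}
\end{equation}

\begin{theorem}\label{thm:bound}
Let $m=\lfloor n/24\rfloor+1$. Every unimodular lattice of dimension $n$ has
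$\chi_\Lambda\le U_n$. Equality holds if and only if $\Lambda$ has minimum norm
at least $2m$ and all its shadow vectors have norm at least $n/4-4m+2$.
\end{theorem}

\begin{IEEEproof}
As $n<24m$, the indices of $\beta$ in \eqref{eq:formula} are integers smaller
than $m$. By Lemma~\ref{lem:pos}, all terms are nonnegative. Keeping only $x=0$
gives $\Xi_\Lambda(1)\le U_n$, with equality exactly under the stated
conditions.

By Lemma~\ref{lem:sym}, it remains to check that $\omega^n/U_n<1+n/12$. We have
just shown that $\omega^n/U_n\le\Theta_\Lambda(1)$ for all $\Lambda$. For
$n\ge16$, \eqref{eq:mean} therefore gives $\omega^n/U_n<9/4<1+n/12$. For
$n\le15$,
\[
\omega^n/U_n=\omega^n(1-n/32)<e^{0.052n}<1+n/12,
\]
where, by convexity, the last inequality need only be checked at $n=15$.
\end{IEEEproof}

\subsection{Optimal lattices in dimensions $32$ to $47$}

For $24\le n\le47$, equality in Theorem~\ref{thm:bound} requires minimum norm
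at least $4$ and shadow norms at least $(n-24)/4$. Odd lattices with these
parameters exist in the dimensions below, by Harada's constructions and the
earlier ones collected in \cite[Table 2]{Harada}.

\begin{corollary}\label{cor:exact}
For $n\in\{32,36,38,39,40,41,42,43,44,46,47\}$, we have $\chi_n=U_n$.
\end{corollary}

The values are in Table~\ref{tab}. For example, $\chi_{32}=256/35$ exceeds the
gain $64/9$ of the Barnes--Wall lattice.

\begin{table}[ht]
\centering
\caption{Best secrecy gains of unimodular lattices}\label{tab}
\begin{tabular}{|c|c|c||c|c|c|}
\hline
$n$&$\chi_n$&$\omega^n/2$&$n$&$\chi_n$&$\omega^n/2$\\ \hline\hline
32&$256/35\simeq7.31$&7.10&43&$32768/1851\simeq17.70$&17.67\\
36&$4096/409\simeq10.01$&9.89&44&$4096/213\simeq19.23$&19.19\\
38&$16384/1393\simeq11.76$&11.67&46&$16384/721\simeq22.72$&22.65\\
39&$32768/2569\simeq12.76$&12.68&47&$32768/1325\simeq24.73$&24.61\\
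40&$512/37\simeq13.84$&13.78&48&$524288/19467\simeq26.93$&26.74\\
41&$16384/1091\simeq15.02$&14.97&72&$134217728/685881\simeq195.69$&195.54\\
42&$16384/1005\simeq16.30$&16.26&&&\\ \hline
\end{tabular}
\end{table}

\subsection{Extremal lattices in dimensions $48$ and $72$}

Extremal even lattices exist in dimensions $48$ \cite{CS} and $72$ \cite{Nebe}.
Gaulter showed that, when $24\mid n$, no odd lattice reaches their minimum norm
\cite{Gaulter}. This compares the theta series as $y\to\infty$. In these two
dimensions, the comparison holds for every $y$.

\begin{theorem}\label{thm:universal}
Let $n\in\{48,72\}$ and let $\Gamma$ be an extremal even unimodular lattice of
dimension $n$. For every unimodular lattice $\Lambda$ of dimension $n$ and every
$y>0$,
\[
\Theta_\Lambda(y)\ge\Theta_\Gamma(y),
\]
with equality only if $\Lambda$ is even and extremal.
\end{theorem}

Thus $\chi_n=\chi_\Gamma$, and $\chi_\Gamma=\Xi_\Gamma(1)$ by
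Lemma~\ref{lem:sym} or by \cite{EH1}. These two values were computed in
\cite{BS}. They complete Table~\ref{tab}, which covers twelve dimensions from
$32$ to $48$, as well as dimension $72$.

For the proof, take $m=n/24$ and $r=0$ in \eqref{eq:formula}. Put
\[
\gamma(q)=M(-q)\prod(1-q^{2i})^{-n},\qquad f(p)=M(p)\prod(1-p^i)^{-n}.
\]
Since $\sigma_o(2k)=\sigma_o(k)$, we have $\gamma_{2k}=f_k$. Extracting
$a_{2m}$ from both series in \eqref{eq:hecke} by \eqref{eq:ct} gives, as in
\cite{RS},
\begin{equation}\label{eq:relation}
\sum_{x\in\Lambda}\gamma_{2m-\|x\|^2}=\sum_{s\in S}f_{m-\|s\|^2/2}.
\end{equation}
Let $\kappa=2^{12}/T\in(0,64]$. Then
$\beta=f/\big(1+\kappa(p+24p^2+300p^3+\cdots)\big)$.

\subsubsection{Dimension $72$}
Here $(f_0,\dots,f_3)=(1,96,4452,136704)$, and $\beta_k=f_k(1-\kappa g_k)$ with
\[
g_0=0,\quad g_1=\frac1{96},\quad g_2=\frac{120-\kappa}{4452},\quad
g_3=\frac{7056-144\kappa+\kappa^2}{136704}.
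\]
Clearly $g_0<g_1<g_2$. Also $g_2<g_3$, because $136704<31\cdot4452$ and
$\kappa^2-113\kappa+3336>0$. As a function of $\kappa$, the coefficient
$\beta_3$ has derivative $-3(\kappa-48)^2-144$ and equals $12800$ at
$\kappa=64$. Hence $\lambda=\beta_3/f_3$ lies in $(0,1)$.

Combining \eqref{eq:formula} and \eqref{eq:relation},
\[
\frac{T^6}{\Xi_\Lambda(y)}
=\sum_{x\in\Lambda}(\alpha+\lambda\gamma)_{6-\|x\|^2}
+\sum_{s\in S}(\beta-\lambda f)_{3-\|s\|^2/2}.
\]
The shadow weight is zero for $s=0$ and positive for the norms $2,4,6$. By
Lemma~\ref{lem:pos}(a), $\alpha+\gamma$ has nonnegative coefficients, and its
constant term is $1$. So all coefficients of
$\alpha+\lambda\gamma=(1-\lambda)\alpha+\lambda(\alpha+\gamma)$ are positive.

It follows that $T^6/\Xi_\Lambda(y)\ge\alpha_6+\lambda\gamma_6$, with equality
exactly when $\Lambda\cup S$ has no nonzero vector of norm at most $6$. This
holds for $\Gamma$. Conversely, if it holds for $\Lambda$, then
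\eqref{eq:relation} and $\gamma_6>0$ force $0\in S$. So $\Lambda$ is even and
extremal.

\subsubsection{Dimension $48$}
This case also needs some geometry of the shadow. We have
\begin{gather*}
(f_0,f_1,f_2)=(1,72,2400),\qquad \gamma_1=-24,\qquad
\beta_1=72-\kappa,\qquad\beta_2=2400-96\kappa+\kappa^2,\\
\alpha_1=T,\qquad\alpha_2=T(T-48),\qquad
\alpha_3=T\big((T-24)(T-48)-204\big)>\alpha_2 .
\end{gather*}
Let $N_k$ and $S_k$ count the vectors of norm $k$ in $\Lambda$ and $S$, and put
$D=T^4/\Xi_\Lambda(y)-T^4/\Xi_\Gamma(y)$. If $\Lambda$ is even,
\eqref{eq:formula} gives $D=(\alpha_2+\beta_1)N_2+N_4$, which is positive unless
$\Lambda$ is extremal. If $\Lambda$ is odd, it gives
\[
D=\alpha_3N_1+\alpha_2N_2+TN_3+\beta_1S_2+S_4-\beta_2,
\]
and we must show that $D>0$.

If $N_1+N_2>0$, then
$D\ge2\alpha_2-\beta_2\ge32(T+\kappa)-2400>0$, since $T+\kappa\ge128$.
So assume $N_1=N_2=0$, and write $S_2=2\ell$. If $\ell\ge27$, then
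\[
D\ge54\beta_1-\beta_2=1488+42\kappa-\kappa^2\ge80 .
\]

Finally, let $\ell\le26$. Relation \eqref{eq:relation} reads
$2400-24N_3+N_4=72S_2+S_4$, so
\[
D=(T-24)N_3+N_4+\kappa(96-2\ell-\kappa).
\]
Take $s,s'\in S$ of norm $2$ with $s'\ne\pm s$. The vectors $s\pm s'$ lie in
$\Lambda$, so their norms are integers $\ge3$. Hence
$s\cdot s'\in\{0,\pm\frac12\}$. The sum $x=s+s'$ determines $\{s,s'\}$: these
two vectors have inner product at least $\frac32$ with $x$, while any other
shadow vector of norm $2$ has inner product at most $1$ with $x$.

Each of the $\binom\ell2$ sets $\{\pm s,\pm s'\}$ therefore yields four lattice
vectors of norm $4$ or two of norm $3$, and no vector is obtained twice. Thus
$2N_3+N_4\ge2\ell(\ell-1)$, and
\[
D\ge2\ell(\ell-1)+\kappa(96-2\ell-\kappa).
\]
The right side is concave in $\kappa$ and nonnegative at $\kappa=0$. At
$\kappa=64$ it equals $2\ell^2-130\ell+2048$, which is at least $20$ for
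$\ell\le26$. Hence $D>0$, and Theorem~\ref{thm:universal} is proved.
\hfill$\blacksquare$

\section{Asymptotic analysis}\label{sec:asym}

\subsection{Limit of $\omega^n/U_n$}

\begin{proposition}\label{prop:limit}
For $n\ge48$, we have $|\omega^n/U_n-2|<3.6\cdot2^{-n/8}$.
\end{proposition}

\begin{IEEEproof}
Here $m=\lfloor n/24\rfloor+1\ge3$ and $-3\le r-4\le20$. By \eqref{eq:U},
$\omega^n/U_n=\CT K$, where
\begin{equation}\label{eq:K}
K=2^{1-n/8}\,\frac{\omega^8}{M(-q)}
\Big(\frac{2^{3/2}\omega^{12}}{64H}\Big)^{2m-1}
\Big(\frac{\vartheta_3}{2^{1/8}\omega}\Big)^{r-4}.
\end{equation}
We integrate over the circle $q=0.18\,e^{i\varphi}$.

\emph{The residue.} We have
\[
-\frac{M(-q)}{24q}=-\frac1{24q}+1-q+4q^2+R(q),\qquad
|R(q)|\le\sum_{k\ge4}\sigma_o(k)\,0.18^{k-1}<0.014 .
\]
With $c=\cos\varphi$, the first four terms have real part at least
$0.8704-0.4115|c|+0.2592c^2>0.707$. So, on the circle,
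\begin{equation}\label{eq:M}
\operatorname{Re}\Big(-\frac{M(-q)}{24q}\Big)>0.693 .
\end{equation}
By the argument principle, $M(-q)$ has exactly one zero inside the circle. It is
simple and equals $e^{-\pi}$. By \eqref{eq:square}, it is a double zero of
$t-64$. From \eqref{eq:dlog} and \eqref{eq:square},
\[
K\,\frac{dq}{q}=-\Big(\frac{\omega}{\vartheta_3}\Big)^n
\Big(\frac t{64}\Big)^{2m-1}\frac{dt}{t-64},
\]
so the residue at $e^{-\pi}$ is $-2$. The functions $H$ and $\vartheta_3$ have
no zero in $0<|q|<1$. Therefore
\[
\frac{\omega^n}{U_n}-2=\frac1{2\pi}\int_0^{2\pi}K(0.18\,e^{i\varphi})\,d\varphi .
\]

\emph{The integral.} We bound the three nonconstant factors in \eqref{eq:K}.
By \eqref{eq:M}, $|M(-q)|>2.99$, so $|\omega^8/M(-q)|<0.65$.

Next, $-\log\prod(1-q^{2i})=q^2+\cdots$ has nonnegative coefficients, whence
\[
|H(q)|\ge H(0.18)\exp\big(12\cdot0.18^2(1-\cos2\varphi)\big).
\]
Moreover $64H(0.18)=7.658\ldots$ exceeds $2^{3/2}\omega^{12}=7.648\ldots$\,. As
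$2m-1\ge5$, the second factor has modulus at most
$W(\varphi)=e^{-1.944(1-\cos2\varphi)}$. The mean of $W$ is
\[
e^{-1.944}\sum_{j\ge0}\frac{0.972^{2j}}{j!^2}<0.314 .
\]

Finally, $|\vartheta_3-1-2q|<0.0022$ and $2^{1/8}\omega=1.18476\ldots$\,. Thus
$|\vartheta_3|/(2^{1/8}\omega)$ lies between $0.53$ and $1.15$, and it is less
than $1$ when $\operatorname{Re}q\le0$. If $r<4$, the third factor has modulus
at most $0.53^{-3}<8.7$. If $r\ge4$, the average of its moduli at $q$ and $-q$
is at most $(1.15^{20}+1)/2<8.7$.

Since $W$ is invariant under $q\mapsto-q$, the mean of $|K|$ is at most
$2^{1-n/8}\cdot0.65\cdot0.314\cdot8.7<3.6\cdot2^{-n/8}$.
\end{IEEEproof}

\subsection{The additive estimate}

The error $2^{-n/8}$ is just small enough to survive multiplication by
$\omega^n$, because $\omega^8=1.941\ldots<2$.

\begin{theorem}\label{thm:main}
For every $n\ge1$,
\[
\boxed{\ \left|\chi_n-\frac12\Big(\frac{\pi^{1/4}}{\Gamma(3/4)}\Big)^n\right|
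<\rho^n<0.9963^n\ }
\]
When $8\mid n$, the same holds for the best gain of even unimodular lattices.
\end{theorem}

\begin{IEEEproof}
For the upper bound we use $\chi_n\le U_n$. For $n\le47$, evaluating
\eqref{eq:small} gives $U_n-\omega^n/2<\frac12<\rho^n$; the largest difference
is $0.489$, at $n=1$. For $n\ge48$, put $\epsilon=2^{-n/8}\le1/64$.
Proposition~\ref{prop:limit} gives
\[
U_n-\frac{\omega^n}2<\frac{3.6\,\epsilon\,\omega^n}{2(2-3.6\,\epsilon)}
<\epsilon\,\omega^n=\rho^n .
\]

The lower bound is the averaging argument of \cite{BS}. For $n\ge8$, by
\eqref{eq:mean}, some $\Lambda\in\Omega$ has
\[
\chi_\Lambda>\frac{\omega^n}{2+4\cdot2^{-n/4}}
>\frac{\omega^n}2-2^{-n/4}\omega^n>\frac{\omega^n}2-\rho^n .
\]
For $n<8$, we have $\chi_n\ge\chi_{\mathbb Z^n}=1>\omega^n/2$.
\end{IEEEproof}

\subsection{Consequences}

Individual lattices can be far from optimal: an orthogonal sum of copies of
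$E_8$ has gain $(4/3)^{n/8}$. Such lattices are rare for the Siegel--Weil
weights.

\begin{corollary}\label{cor:random}
Let $n\ge48$ and $\delta>0$. If $\Lambda\in\Omega$ is drawn with probability
proportional to $1/|\mathrm{Aut}(\Lambda)|$, then
\[
\Pr\big(\chi_\Lambda\le\omega^n/2-\delta\big)\le\rho^n/\delta .
\]
In particular, $\chi_n-\chi_\Lambda<2\rho^{n/2}$ with probability at least
$1-\rho^{n/2}$.
\end{corollary}

\begin{IEEEproof}
The variable $Y=\Theta_\Lambda(1)-2+3.6\cdot2^{-n/8}$ is positive, by
Theorem~\ref{thm:bound} and Proposition~\ref{prop:limit}. By \eqref{eq:mean},
$\mathbb EY<4\cdot2^{-n/8}$. If $\chi_\Lambda\le\omega^n/2-\delta$, then
$\Theta_\Lambda(1)\ge2+4\delta\omega^{-n}$, so $Y\ge4\delta\omega^{-n}$.
Markov's inequality gives the first claim. For the second, take
$\delta=\rho^{n/2}$ and use Theorem~\ref{thm:main}.
\end{IEEEproof}

\section{Back to the channel}\label{sec:back}

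\subsection{Operating point}

By Lemma~\ref{lem:sym}, a unimodular lattice whose gain exceeds
$\omega^n/(1+n/12)$ attains it at $y=1$. This threshold is asymptotically a
fraction $24/n$ of $\chi_n$. So in high dimensions every unimodular lattice with
a competitive gain operates at $y=1$, whether or not the conjecture of \cite{BS}
holds in general.

\subsection{Choice of the coarse lattice}

Let the coarse lattice $\Lambda_e$ be unimodular, and let the messages label
$2^{nR_s/2}$ of its cosets. If Eve's noise variance is $\sigma_e^2$, the
criterion of \cite{BO,BS} estimates her probability of correct decision by
\[
2^{-nR_s/2}\,y^{n/2}\,\Theta_{\Lambda_e}(y),\qquad y=\frac1{2\pi\sigma_e^2}.
\]
The first factor is the success probability of a blind guess. At $y=1$ and for
$n\ge48$, no unimodular lattice brings the remaining factor below
$2-3.6\cdot2^{-n/8}$, and its Siegel--Weil mean is already below
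$2+4\cdot2^{-n/4}$. In dimensions $48$ and $72$, Theorem~\ref{thm:universal}
shows that Alice need not know $\sigma_e^2$ to make the best unimodular choice
for this criterion.

\section{Conclusion}

The Siegel--Weil value $\omega^n/2$ gives the best secrecy gain of unimodular
lattices up to an additive error smaller than $0.9963^n$, and a random
unimodular lattice is optimal up to an additive error tending to zero.
Table~\ref{tab} gives exact optima beyond dimension $24$. We do not know the
true rate of decay of $\chi_n-\omega^n/2$, nor whether
Theorem~\ref{thm:universal} extends to larger multiples of $24$. Our proofs use
integrality in an essential way, so the additive question remains open for
arbitrary lattices of volume~$1$.

\end{document}
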